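# The Saturation of Private Information Retrieval Capacity under Arbitrary Collusion and Eavesdropping Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) of one of $K$ messages from $N$ replicated servers under arbitrary collusion and eavesdropping patterns. We assume one round of queries, zero error, unrestricted common randomness, and that no colluding or eavesdropping set contains all servers. Cheng, Liu and Kang showed that symmetric PIR (SPIR) has capacity $1-1/F^*$, where $F^*$ is the fractional covering number of the union of the two patterns. They also showed that PIR does no better if no servers collude and every server can be tapped. We determine the patterns to which this equality extends. If some optimal fractional cover gives positive weight to an eavesdropping set, the PIR capacity is exactly $1-1/F^*$ from some finite $K$ onward. Otherwise it is strictly larger for every $K$. In the first case, the largest number of messages needed, over all patterns on $N$ servers, lies between $(\frac1{16}-o(1))N^2\ln N$ and $(\frac18+o(1))N^2\ln N$. Our converse depends on the patterns only through the total weight that a cover gives to each of them, and it is the best possible bound in terms of these two weights.

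## I. Introduction

A user who reads from a replicated database may need protection from two parties. Servers may pool their queries to find out what is being read, and an outsider may tap some links to learn the data. A third requirement, that the user learn nothing beyond the requested message, turns private information retrieval (PIR) into symmetric PIR (SPIR). This paper asks when the first two requirements already cost as much download as all three.

For $K$ messages and $N$ servers, without collusion or eavesdropping, Sun and Jafar [1], [2] found the capacities

$$C_{\rm PIR}=\Big(1+\frac1N+\cdots+\frac1{N^{K-1}}\Big)^{-1},\qquad C_{\rm SPIR}=1-\frac1N. \tag{1}$$

The first decreases to the second and never reaches it. When any $T$ servers may collude and any $E$ may be tapped, the SPIR capacity is $1-\max(T,E)/N$, and for $E\ge T$ this is also the PIR capacity for every $K\ge2$ [3]. For $E<T$, Wang, Sun and Skoglund [4] showed that the PIR capacity with vanishing error is

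$$\Big(1-\frac EN\Big)\Big(1+\frac{T-E}{N-E}+\cdots+\Big(\frac{T-E}{N-E}\Big)^{K-1}\Big)^{-1}.$$

For threshold patterns, therefore, the two capacities agree either for all $K\ge 2$ or for none.

Less is known for heterogeneous servers. Yao, Liu and Kang [5] found the PIR capacity under an arbitrary collusion pattern without an eavesdropper. Cheng, Liu and Kang [6] allowed an arbitrary eavesdropping pattern as well. They proved that the SPIR capacity is $1-1/F^*$, where $F^*$ is the value of a linear program built from the union of the two patterns. Their Theorem 4 gives the same value for PIR without collusion, and the journal version [7] covers the case in which every colluding set lies inside an eavesdropping set. PIR under two arbitrary patterns is posed as an open problem in [6].

In this paper, we find how far the equality of the two capacities extends. The answer depends on a second number $\alpha^*$, the largest weight that an optimal fractional cover can put on eavesdropping sets. If $\alpha^*=0$, equality never holds. If $\alpha^*>0$, the PIR capacity *saturates*: it equals $1-1/F^*$ for all $K$ beyond an explicit threshold. Unlike for threshold patterns, saturation can come late. In the worst case it takes $\Theta(N^2\log N)$ messages. This settles the open problem of [6] for all patterns with $\alpha^*>0$ and all but $O(N^2\log N)$ values of $K$. We do not obtain a general capacity formula in the remaining cases.

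## II. System Model

We use the model of [6]. Each of $N$ servers stores $K\ge2$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb F_q^L$. Entropies are in $q$-ary units. The servers share a random variable $S$.

To retrieve $W_\theta$, the user sends one round of queries $Q^{[\theta]}=(Q_1^{[\theta]},\dots,Q_N^{[\theta]})$. The variables $W_{1:K}$, $S$ and $Q^{[\theta]}$ are mutually independent. The answer $A_n^{[\theta]}$ of Server $n$ is a fixed function of $(Q_n^{[\theta]},W_{1:K},S)$, and $A^{[\theta]}$ denotes all $N$ answers.

The collusion pattern $\mathcal P_c$ and the eavesdropping pattern $\mathcal P_e$ are families of nonempty proper subsets of $[1:N]$. Every server lies in some set of $\mathcal P_c$. The family $\mathcal P_e$ may miss some servers, or be empty. A PIR scheme satisfies three conditions.

1. *Correctness:* $H(W_\theta\mid A^{[\theta]},Q^{[\theta]})=0$ for every $\theta$.
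2. *User privacy:* for each $\mathcal T\in\mathcal P_c$, the law of $(Q_{\mathcal T}^{[\theta]},A_{\mathcal T}^{[\theta]},W_{1:K},S)$ does not depend on $\theta$.
3. *Security:* $I(W_{1:K};A_{\mathcal E}^{[\theta]},Q_{\mathcal E}^{[\theta]})=0$ for every $\theta$ and every $\mathcal E\in\mathcal P_e$.

Let $W_{\bar\theta}$ denote the undesired messages. The normalized download and the leakage to the user are

$$d=\frac1L\sum_{n=1}^N H(A_n^{[\theta]}),\qquad \ell=\frac1{KL}\sum_{\theta=1}^K I(W_{\bar\theta};A^{[\theta]},Q^{[\theta]}).$$

By user privacy, no term of $d$ depends on $\theta$. An SPIR scheme is a PIR scheme with $\ell=0$. The PIR capacity $C_K$ is the supremum of $1/d$ over all schemes, with no limit on $L$ or $H(S)$. By grouping symbols, we may work over any finite extension of $\mathbb F_q$.

For a vector $\mathbf y$ indexed by servers, write $\mathbf y(\mathcal N)=\sum_{n\in\mathcal N}y_n$. In the following dual programs, $\mathcal N$ runs over the sets of both patterns. A set belonging to both is listed twice.

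$$\text{(LP1)}\qquad \max_{\mathbf y\ge \mathbf 0}\ \sum_n y_n\quad\text{s.t.}\quad \mathbf y(\mathcal N)\le1\ \text{ for all }\mathcal N,$$

$$\text{(LP2)}\qquad \min_{\mathbf x\ge \mathbf 0}\ \sum_{\mathcal N} x_{\mathcal N}\quad\text{s.t.}\quad \sum_{\mathcal N\ni n}x_{\mathcal N}\ge1\ \text{ for all }n.$$

Their common value is $F^*$. Since $y_n=1/(N-1)$ is feasible, $F^*\ge N/(N-1)$. A feasible $\mathbf x$ is called a *cover*, and its *weights* are

$$\alpha=\sum_{\mathcal E\in\mathcal P_e}x_{\mathcal E},\qquad \beta=\sum_{\mathcal T\in\mathcal P_c}x_{\mathcal T}.$$

Let $\alpha^*$ be the maximum of $\alpha$ over all optimal covers, and let $\beta^*=F^*-\alpha^*$. One further linear program computes both.

By [6, Theorem 1], the SPIR capacity with unrestricted common randomness is $1-1/F^*$. Also, a scheme for $K+1$ messages becomes one for $K$ messages when $W_{K+1}$ is made part of $S$. Hence

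$$C_2\ge C_3\ge\cdots\ge 1-\frac1{F^*}. \tag{2}$$

## III. Main Results

The first theorem identifies the patterns for which the sequence (2) reaches its lower bound.

**Theorem 1.** *Let $\mathcal P_c$ and $\mathcal P_e$ be any patterns as in Section II.*

*(a) If $\alpha^*>0$, then $C_K=1-1/F^*$ for every $K\ge2$ that satisfies*

$$K\alpha^*\ge F^*, \tag{3}$$

*and also for every $K\ge 2$ that satisfies*

$$\beta^*>1\quad\text{and}\quad \alpha^*(\beta^*)^{K-1}\ge F^*-1. \tag{4}$$

*If (3), or the last inequality in (4), holds strictly, then every capacity-achieving PIR scheme is an SPIR scheme.*

*(b) If $\alpha^*=0$, then $C_K>1-1/F^*$ for every $K\ge2$.*

Part (a) comes from a converse that holds for every $K$. For $\alpha+\beta>1$, define

$$\psi_K(\alpha,\beta)=\begin{cases}1+\dfrac1\beta+\cdots+\dfrac1{\beta^{K-1}},&\beta>1,\\[3mm] \dfrac{K\alpha}{\alpha+\beta-1},&\beta\le1.\end{cases}$$

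**Theorem 2.** *If the patterns have a cover with weights $\alpha,\beta$, and $F=\alpha+\beta$, then for all $K\ge2$,*

$$\frac1{C_K}\ge\min\Big\{\frac F{F-1},\ \psi_K(\alpha,\beta)\Big\}. \tag{5}$$

*For all rational $\alpha,\beta>0$ with $\alpha+\beta>1$, there are patterns with $(\alpha^*,\beta^*)=(\alpha,\beta)$ for which (5) is an equality for every $K\ge2$.*

When $\alpha^*>0$, let $K_0$ be the least $K\ge2$ with $C_K=1-1/F^*$. Let $\kappa(N)$ be the largest $K_0$ among all pairs of patterns on $N$ servers that have $\alpha^*>0$.

**Theorem 3.** *As $N\to\infty$,*

$$\Big(\frac1{16}-o(1)\Big)N^2\ln N\ \le\ \kappa(N)\ \le\ \frac18N^2\ln N+\frac12N^2+N+2.$$

The proofs are in Section IV. We first record some consequences.

**Remark 1.** For threshold patterns, $\alpha^*=F^*$ if $E\ge T$ and $\alpha^*=0$ if $E<T$. These are the two regimes of [3], [4]. The case treated in [7] also has $\alpha^*=F^*$. All of these results concern the endpoints of the range $0\le\alpha^*\le F^*$.

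**Remark 2.** Three servers suffice to see a delay. Take $\mathcal P_c=\{\{1,2\},\{1,3\}\}$ and $\mathcal P_e=\{\{2,3\}\}$. The optimal cover gives each set weight $1/2$, so (5) reads $1/C_K\ge\min\{3,K\}$. The bound is met by either the SPIR scheme or a download of all messages from Server 1. Thus $C_2=1/2$, and $C_K=1/3$ for all $K\ge3$.

**Remark 3.** The two patterns are interchangeable in SPIR [6], and part of this symmetry survives in PIR. Let $\mathcal P$ and $\mathcal P'$ be patterns that each cover all servers. An optimal cover puts at least half of its weight on one of them. If that one is the eavesdropping pattern, then (3) holds at $K=2$. So in at least one of the two assignments of roles, the PIR capacity is $1-1/F^*$ for every $K\ge2$.

**Remark 4.** If $\alpha^*\ge1$, then $K_0=2$. Indeed, (3) applies when $\beta^*\le1$, and otherwise (4) follows from $(\alpha^*-1)(\beta^*-1)\ge0$. This gives the following capacities.

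1. Suppose that no servers collude and $\mathcal P_e$ is nonempty. Let $u$ servers lie in no eavesdropping set, and let $F_e$ be the least weight of a cover of the other servers by $\mathcal P_e$. Then $F^*=F_e+u$ and $\alpha^*=F_e\ge1$, so $C_K=1-1/(F_e+u)$. For $u=0$ this is [6, Theorem 4]. For $u>0$ the program in that theorem is unbounded. In particular, a tap on one known server already lowers the capacity from $C_{\rm PIR}$ to $C_{\rm SPIR}$ in (1).
2. The worked example of [6] has $\mathcal P_c=\{\{1,2\},\{1,4\},\{2,4\},\{3,4\},\{5\}\}$, $\mathcal P_e=\{\{1,2,3\},\{2,4\},\{5\}\}$ and $F^*=8/3$. An optimal cover can give weight 1 to the eavesdropping set $\{5\}$. Hence $C_K=5/8$ for all $K\ge2$, although the colluding set $\{1,4\}$ lies in no eavesdropping set.

## IV. Proofs

### A. Achievability

Any slack in the eavesdropping constraints of (LP1) can be turned into a saving in download.

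**Theorem 4.** *Let $\mathbf y\ge\mathbf 0$ and $\eta\in[0,1)$ be rational. Suppose that $\mathbf y(\mathcal T)\le1$ for all $\mathcal T\in\mathcal P_c$, that $\mathbf y(\mathcal E)\le\eta$ for all $\mathcal E\in\mathcal P_e$, and that $F=\sum_ny_n>1$. Then*

$$\frac1{C_K}\le\frac F{F-1}-\frac{(1-\eta)^K}{(F-1)(F-\eta)^{K-1}}. \tag{6}$$

The proof is in Appendix A. We use the layered design of [4] and divide the load among the servers in proportion to $\mathbf y$, as in [5], [6]. The scheme of [4] has zero error only when $T\le N-E$. We therefore add a second phase, which gives up some rate and has zero error for all parameters. For $\eta=0$, the right side of (6) is $1+F^{-1}+\cdots+F^{-(K-1)}$, the download found in [5].

### B. Converse

**Theorem 5.** *Fix a cover with weights $\alpha,\beta$, and let $F=\alpha+\beta$. Every PIR scheme satisfies*

$$(F-1)\,d\ \ge\ \alpha(1+\ell)+\beta\max\Big\{0,\ 1-\frac{\ell}{K-1}\Big\}. \tag{7}$$

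*If $\beta>0$, put $\sigma=\sum_{j=1}^{K-1}\beta^{-j}$. Then for every PIR scheme there is a number $r\ge0$ with*

$$d\ge1+\ell+r,\qquad \ell\ge\sigma\big(1-(F-1)r\big). \tag{8}$$

The proof is in Appendix B. Inequality (7) shows how the patterns interact. Leakage to the user lowers the download needed outside a colluding set, but raises the download needed outside an eavesdropping set. Only the first effect shrinks with $K$.

For (8) we use the recursion of [1] with fractional covers, as in [5]. We keep track of leakage and residual randomness as Guo, Zhou and Tian [8] do, and their total-leakage bounds correspond to $\alpha=0$, $\beta=N$. The additional step is to use both patterns at every level of the recursion, bounding each eavesdropping set by the same residual term $r$.

### C. Capacity

*Proof of (5).* The right side of (7) is piecewise linear in $\ell\ge0$, with its minimum at $\ell=0$ or $\ell=K-1$. Hence, for every $\beta$,

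$$d\ge\frac{\min\{F,K\alpha\}}{F-1}. \tag{9}$$

This is (5) for $\beta\le1$. For $\beta>1$, (8) gives

$$d\ge1+r+\max\{0,\ \sigma(1-(F-1)r)\}.$$

The minimum over $r\ge0$ is at $r=0$ or $r=1/(F-1)$. The values there are $1+\sigma=\psi_K(\alpha,\beta)$ and $F/(F-1)$. ∎

*Proof of Theorem 1.* Put $d^*=F^*/(F^*-1)$.

(a) Apply Theorem 5 to an optimal cover with weights $\alpha^*,\beta^*$. From (7),

$$d\ge d^*+\frac{K\alpha^*-F^*}{(K-1)(F^*-1)}\,\ell. \tag{10}$$

If $\beta^*>1$, eliminating $r$ from (8) gives

$$d\ge d^*+\Big(1-\frac1{(F^*-1)\sigma}\Big)\ell. \tag{11}$$

Here $\sigma=(1-(\beta^*)^{1-K})/(\beta^*-1)$, so

$$(F^*-1)\sigma-1=\frac{\alpha^*-(F^*-1)(\beta^*)^{1-K}}{\beta^*-1}.$$

Thus the coefficient of $\ell$ is nonnegative in (10) under (3), and in (11) under (4). In either case $d\ge d^*$, and (2) gives $C_K=1/d^*$. If the condition holds strictly, the coefficient is positive, so $d=d^*$ forces $\ell=0$.

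(b) By strict complementarity [9], a constraint of (LP1) is slack at some optimal solution whenever its dual variable vanishes in all optimal solutions of (LP2). Since $\alpha^*=0$, this applies to every $\mathcal E\in\mathcal P_e$. Averaging gives one optimal $\mathbf y$ with $\mathbf y(\mathcal E)<1$ for all $\mathcal E$. The optimal solutions form a rational polytope, so $\mathbf y$ can be taken rational. Apply Theorem 4 with $\eta=\max_{\mathcal E}\mathbf y(\mathcal E)$, or with $\eta=0$ if $\mathcal P_e$ is empty. It gives $1/C_K<d^*$. ∎

### D. Patterns that meet the converse

We now prove the second assertion of Theorem 2. Let $\alpha,\beta>0$ be rational with $F=\alpha+\beta>1$. Every rational number $\nu/t>1$ is a fractional covering number, namely that of the $t$-subsets of a $\nu$-set.

The servers form two disjoint groups $\mathcal V_1$ and $\mathcal V_2$. Let $\mathcal P_1$ be any family of nonempty proper subsets of $\mathcal V_1$ with fractional covering number $F$. Normalizing an optimal cover gives a random set $\mathsf X\in\mathcal P_1$ that contains each server of $\mathcal V_1$ with probability at least $1/F$.

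In both constructions below, every colluding or eavesdropping set meets $\mathcal V_1$ in a member of $\mathcal P_1$. Hence $F^*\ge F$. Once we show that $F^*=F$, the SPIR scheme attains download $F/(F-1)$, and it remains to attain $\psi_K(\alpha,\beta)$.

*Case $\beta>1$.* Let $\mathcal P_2$ be any family on $\mathcal V_2$ with fractional covering number $\beta$. Let $\mathsf Y\in\mathcal P_2$ be the corresponding random set, independent of $\mathsf X$. Define

$$\mathcal P_c=\{\mathcal X\cup\mathcal Y:\mathcal X\in\mathcal P_1,\ \mathcal Y\in\mathcal P_2\},\qquad \mathcal P_e=\mathcal P_1. \tag{12}$$

Weight $\mathcal P_c$ by $\beta$ times the law of $\mathsf X\cup\mathsf Y$, and $\mathcal P_e$ by $\alpha$ times the law of $\mathsf X$. This is a cover, so $F^*=F$. Only colluding sets meet $\mathcal V_2$, so every cover gives them weight at least $\beta$. Therefore $(\alpha^*,\beta^*)=(\alpha,\beta)$.

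Take a rational optimal solution of (LP1) for $\mathcal P_2$ alone, and extend it by zero to $\mathcal V_1$. Theorem 4 with $\eta=0$ gives $1/C_K\le\psi_K(\alpha,\beta)$.

*Case $\beta\le1$.* Put $\gamma=(1-\beta)/\alpha\in[0,1)$, and choose $N_2=|\mathcal V_2|$ so that $\gamma N_2$ is an integer. Define

$$\mathcal P_c=\{\mathcal X\cup\mathcal V_2:\mathcal X\in\mathcal P_1\},\qquad \mathcal P_e=\{\mathcal X\cup\mathcal Y:\mathcal X\in\mathcal P_1,\ \mathcal Y\subset\mathcal V_2,\ |\mathcal Y|=\gamma N_2\}.$$

Let $\mathsf Y$ be a uniform $\gamma N_2$-subset of $\mathcal V_2$, independent of $\mathsf X$. Weight $\mathcal P_c$ by $\beta$ times the law of $\mathsf X\cup\mathcal V_2$, and $\mathcal P_e$ by $\alpha$ times the law of $\mathsf X\cup\mathsf Y$. Since $\beta+\alpha\gamma=1$, this is a cover, and $F^*=F$. If an optimal cover has eavesdropping weight $\alpha'$, averaging its constraints over $\mathcal V_2$ gives $F-\alpha'+\gamma\alpha'\ge1$. This means $\alpha'\le\alpha$, so again $(\alpha^*,\beta^*)=(\alpha,\beta)$.

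Take $L=(1-\gamma)N_2$. For each message, the servers of $\mathcal V_2$ append $\gamma N_2$ zeros, add a fresh uniform codeword of an $[N_2,\gamma N_2]$ MDS code, and send one coordinate each. The queries are constant. Any $\gamma N_2$ coordinates are uniform and independent of the messages. The padded coordinates reveal the codeword, so the user decodes every message. The download is $K/(1-\gamma)=K\alpha/(F-1)$. ∎

### E. The largest saturation point

We prove Theorem 3. Call $\mathbf z\ge\mathbf 0$ a *packing* if $\sum_{\mathcal N\not\ni n}z_{\mathcal N}\le1$ for every server $n$. A cover $\mathbf x$ of total weight $F$ gives the packing $\mathbf x/(F-1)$, of total weight $F/(F-1)$. Conversely, a packing $\mathbf z$ of total weight $D>1$ gives the cover $\mathbf z/(D-1)$. Optimal covers therefore correspond to maximum packings. By duality,

$$d^*=\frac{F^*}{F^*-1}=\max_{\mathbf z\text{ packing}}\sum_{\mathcal N}z_{\mathcal N}=\min\Big\{\sum_n v_n:\ \mathbf v\ge\mathbf 0,\ \ \mathbf v(\mathcal N^c)\ge1\text{ for all }\mathcal N\Big\}. \tag{13}$$

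In particular, $1<d^*\le N$.

*Upper bound.* Suppose that $\alpha^*>0$, and put $\zeta=\alpha^*/(F^*-1)$. If $\zeta\ge1$, then (3) holds at $K=N$. So assume $\zeta<1$.

The number $\zeta$ is the largest eavesdropping weight of a maximum packing. It is attained at a vertex $\mathbf z$ of the packing polytope. The support $\mathcal S$ of $\mathbf z$ has at most $N$ elements, and $\mathbf\Gamma\mathbf z_{\mathcal S}=\mathbf 1$ for some nonsingular square submatrix $\mathbf\Gamma$ of the $0/1$ constraint matrix. Cramer's rule gives $\zeta\ge1/|\det\mathbf\Gamma|$.

The column of $\mathcal N$ has at most $c_{\mathcal N}=N-|\mathcal N|\geq 1$ ones. We have $z_{\mathcal N}\le1$, and summing the packing constraints gives $\sum_{\mathcal N} z_{\mathcal N}c_{\mathcal N}\le N$. By Hadamard's inequality,

$$2\ln\frac1\zeta\le\sum_{\mathcal N\in\mathcal S}\ln c_{\mathcal N}\le\sum_{\mathcal N\in\mathcal S}\big[(1-z_{\mathcal N})\ln N+z_{\mathcal N}c_{\mathcal N}\big]\le(N-d^*)\ln N+N. \tag{14}$$

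Next, $\beta^*=(d^*-\zeta)/(d^*-1)>1$, so $\ln\beta^*\ge1-1/\beta^*\ge(1-\zeta)/d^*$. Condition (4) reads $(\beta^*)^{K-1}\ge1/\zeta$. Using $\zeta\ln(1/\zeta)\le1-\zeta$, we obtain

$$K_0\le2+\frac{d^*\ln(1/\zeta)}{1-\zeta}\le2+d^*\Big(1+\ln\frac1\zeta\Big).$$

The upper bound now follows from (14), $d^*\le N$ and $d^*(N-d^*)\le N^2/4$.

*Lower bound.* We use (12) with two groups whose covering numbers are almost equal. We need the following theorem of Alon and Vũ [10], restated in [11, Theorem 16]:

> For every $p$ there is a nonsingular $p\times p$ matrix $\mathbf M$ with entries $\pm1$ whose inverse has an entry of absolute value $\chi\ge p^{p/2}\,2^{-(2+o(1))p}$.

We first normalize signs. Similar sign changes are used for threshold gates in [10] and for matrix games in [11]. Let the large entry lie in row $i$ of $\mathbf M^{-1}$. Negating a row of $\mathbf M$ negates the corresponding column of $\mathbf M^{-1}$, so we may assume that row $i$ of $\mathbf M^{-1}$ is nonnegative. Put $\mathbf w=\mathbf M^{-1}\mathbf 1$, so that $w_i>0$. Whenever $w_k<0$, negate column $k$ of $\mathbf M$. This negates $w_k$ and leaves row $i$ of $\mathbf M^{-1}$ unchanged. We may therefore also assume $\mathbf w\ge\mathbf 0$.

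Let $\mathcal B_j=\{k:M_{jk}=1\}$, and define $\varepsilon$ by

$$2-\varepsilon=\min\Big\{\sum_{k=1}^p v_k:\ \mathbf v\ge\mathbf 0,\ \ \mathbf v(\mathcal B_j)\ge1\text{ for all }j\Big\}.$$

Since $\mathbf M\mathbf w=\mathbf 1$, we have $\mathbf w(\mathcal B_j)=(1+\sum_kw_k)/2$ for all $j$. So each $\mathcal B_j$ is nonempty, and $2\mathbf w/(1+\sum_kw_k)$ is feasible with sum less than 2. Hence $\varepsilon>0$. An optimal $\mathbf v$ satisfies $(\mathbf M\mathbf v)_j=2\mathbf v(\mathcal B_j)-(2-\varepsilon)\ge\varepsilon$, and therefore

$$2\ge v_i=\sum_j(\mathbf M^{-1})_{ij}(\mathbf M\mathbf v)_j\ge\chi\varepsilon.$$

Thus $0<\varepsilon\le2/\chi$.

For large $N$, put $m=\lfloor N/4\rfloor$ and $p=N-2m+2$. Let $\mathcal V_1$ consist of $[1:p]$ and a set $\mathcal U$ of $m-2$ further servers. Let $\mathcal P_1$ consist of the complements in $\mathcal V_1$ of the sets $\mathcal B_j$ and of the singletons of $\mathcal U$. By (13) applied to $\mathcal P_1$, its covering number $F$ satisfies $F/(F-1)=m-\varepsilon$.

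Let $\mathcal V_2$ consist of the remaining $m$ servers, and let $\mathcal P_2$ be the family of its $(m-1)$-subsets. Its covering number is $\beta=m/(m-1)<F$. By Section IV-D, the patterns (12) have $\alpha^*=F-\beta>0$, $d^*=m-\varepsilon$, and

$$\frac1{C_K}=\min\Big\{m-\varepsilon,\ \ m-m\Big(1-\frac1m\Big)^K\Big\}.$$

Saturation requires $m(1-1/m)^K\le\varepsilon$. Since $-\ln(1-1/m)\le1/(m-1)$,

$$K_0\ge(m-1)\ln\frac{m\chi}2\ge(1-o(1))\,\frac{mp}2\ln p=\Big(\frac1{16}-o(1)\Big)N^2\ln N.\qquad∎$$

## V. Conclusions

The SPIR capacity depends only on the total weight of an optimal cover. Whether PIR ever falls to that capacity depends on how the weight can be divided between the two patterns. It does so exactly when an eavesdropping set can receive positive weight, and in the worst case it then takes $\Theta(N^2\log N)$ messages. We have not determined $C_K$ in general when $\alpha^*=0$ or when $K$ satisfies neither (3) nor (4). A factor of two also remains between the constants in Theorem 3.

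## Appendix A: Proof of Theorem 4

### A. An illustrative example

Let $N=3$ and $K=2$. Any two servers may collude, and any one may be tapped. Take $L=6$ over $\mathbb F_2$ and $\theta=1$. Let $u_1,\dots,u_6$ and $v_1,\dots,v_6$ be the images of $W_1$ and $W_2$ under independent uniform invertible matrices chosen by the user. Let $z_1,z_2,z_3$ be uniform bits shared by the servers. The first phase downloads the following symbols.

| Server 1 | Server 2 | Server 3 |
|---|---|---|
| $u_1+z_1$ | $u_2+z_1$ | $u_3+z_1$ |
| $v_1+z_2$ | $v_1+v_3+z_2$ | $v_1+v_4+z_2$ |
| $u_4+v_2+z_3$ | $u_5+v_2+v_4+z_3$ | $u_6+v_2+v_3+v_4+z_3$ |

One server's answers are pure noise. Any two servers are asked for four linearly independent combinations of each message. Differences within the second line give $v_3$ and $v_4$. Differences within the other lines then give four independent combinations of $W_1$. The second phase fetches the two missing combinations with the SPIR scheme, at three symbols each. The rate is $6/15$, which exceeds the SPIR capacity $1/3$.

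### B. The general scheme

Choose a positive integer $t$ such that $e=t\eta$ and all $ty_n$ are integers. Give Server $n$ exactly $ty_n$ *slots*, so that there are $\nu=tF$ slots in all. A colluding set holds at most $t$ slots, and an eavesdropping set holds at most $e$. We have $0\le e<t<\nu$. Put

$$a=\nu-t,\qquad b=t-e,\qquad s=a+b=\nu-e.$$

Let $\mathbf R$ be a $\nu\times e$ matrix whose columns generate a $[\nu,e]$ MDS code. Let $\mathbf H$ be an $s\times\nu$ matrix of rank $s$ with $\mathbf H\mathbf R=\mathbf 0$. For $e=0$, the code is $\{\mathbf 0\}$ and $\mathbf H=\mathbf I$.

**Lemma 1.** *Over a large enough field there are $\nu\times st$ matrices $\mathbf G_1,\dots,\mathbf G_s$ with the following properties.*

1. *For every set of $t$ slots, the corresponding rows of $\mathbf G_1,\dots,\mathbf G_s$ together form an invertible matrix.*
2. *Every row of every $\mathbf H\mathbf G_i$ lies in the span of the rows of $\mathbf H\mathbf G_1,\dots,\mathbf H\mathbf G_b$.*

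*Proof.* Let the stack of the $\mathbf G_i$ be $[\,\mathbf I_s\otimes\mathbf R\mid\mathbf X\,]$. Here $\mathbf X$ is the stack of $\nu\times sb$ matrices $\mathbf X_1,\dots,\mathbf X_s$ of indeterminates.

On the rows of any $t$ slots, the first $se$ columns are independent by the MDS property. They can be completed to an invertible matrix, so each determinant in property 1 is a nonzero polynomial in $\mathbf X$. The stack of $\mathbf H\mathbf X_1,\dots,\mathbf H\mathbf X_b$ is an $sb\times sb$ matrix. Its determinant is also a nonzero polynomial, because $\mathbf H$ has full row rank.

Over a large field, some value of $\mathbf X$ makes all these determinants nonzero. Property 2 then follows from $\mathbf H\mathbf G_i=[\,\mathbf 0\mid\mathbf H\mathbf X_i\,]$. ∎

*First phase.* A *block* consists of one downloaded symbol from each slot. For each nonempty $\mathcal K\subseteq[1:K]$ there are $a^{|\mathcal K|}b^{K-|\mathcal K|}$ blocks of *type* $\mathcal K$, listed in an order that does not depend on $\theta$. There are $s^K-b^K$ blocks in total. Each message index occurs in the types of $\mu=as^{K-1}$ blocks. Take $L=\nu\mu$.

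The answer in a block $j$ of type $\mathcal K$ is

$$\sum_{k\in\mathcal K}\mathbf Q_{j,k}W_k+\mathbf R\,S_j,$$

where $S_j$ consists of $e$ fresh uniform symbols of common randomness. Each slot is sent its own row of each $\nu\times L$ matrix $\mathbf Q_{j,k}$.

The user draws independent uniform invertible $L\times L$ matrices $\mathbf U_1,\dots,\mathbf U_K$. The $\mu$ matrices $\mathbf Q_{j,\theta}$ are obtained by cutting $\mathbf U_\theta$ into pieces of $\nu$ rows.

For each nonempty $\mathcal K\not\ni\theta$, divide the blocks of types $\mathcal K$ and $\mathcal K\cup\{\theta\}$ into $a^{|\mathcal K|}b^{K-1-|\mathcal K|}$ groups. Each group has $b$ blocks of type $\mathcal K$, followed by $a$ blocks of type $\mathcal K\cup\{\theta\}$. For each such group $g$ and each $k\in\mathcal K$, let $\mathbf U_{k,g}$ consist of the next $st$ unused rows of $\mathbf U_k$. If $j$ is the $i$-th block of $g$, set

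$$\mathbf Q_{j,k}=\mathbf G_i\mathbf U_{k,g}.$$

An undesired message occurs in $\mu/s$ groups, so it uses $t\mu\le L$ rows of its matrix.

The user multiplies every block by $\mathbf H$, which removes the common randomness. In group $g$, put $V=\sum_{k\in\mathcal K}\mathbf U_{k,g}W_k$. The first $b$ blocks give $\mathbf H\mathbf G_iV$ for $i\le b$. By property 2, these determine the interference $\mathbf H\mathbf G_iV$ in the other $a$ blocks. Blocks of type $\{\theta\}$ have no interference. The user thus obtains $\mathbf H\mathbf Q_{j,\theta}W_\theta$ for all $\mu$ blocks that involve $\theta$. These are $s\mu$ linearly independent combinations of $W_\theta$.

*Second phase.* The user chooses $L-s\mu=e\mu$ further combinations that complete a basis. They are fetched $a$ at a time, in $es^{K-1}$ more blocks, by the SPIR scheme of [3], [6].

In detail, let $\mathbf W$ be the stack of all messages, and let $\mathbf\Lambda\mathbf W$ be the $a$ combinations wanted from a block. Let the $\nu\times t$ matrix $\mathbf G'$ generate an MDS code. The query matrix and the answer are

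$$\mathbf Q'=\mathbf G'\mathbf U'+\begin{bmatrix}\mathbf 0_{t\times KL}\\ \mathbf\Lambda\end{bmatrix}\qquad\text{and}\qquad \mathbf Q'\mathbf W+\mathbf G'S'.$$

Here $\mathbf U'$ is a fresh uniform $t\times KL$ matrix, and $S'$ consists of $t$ fresh uniform symbols of common randomness. The first $t$ slots reveal $\mathbf U'\mathbf W+S'$, and the others then reveal $\mathbf\Lambda\mathbf W$. So $W_\theta$ is decoded with zero error.

*Privacy.* Fix $t$ slots. In the first phase, their queries about $W_k$ form a $t\mu\times L$ matrix $\mathbf P_k\mathbf U_k$, where $\mathbf P_k$ is deterministic given $\theta$. The matrix $\mathbf P_k$ has full row rank, by construction for $k=\theta$ and by property 1 otherwise. Hence these $K$ query matrices are independent and uniform among matrices of full row rank, whatever $\theta$ is. In the second phase, the queries to the $t$ slots are uniform conditionally on $\theta$ and on all first-phase choices. The law of the queries thus does not depend on $\theta$. User privacy follows, because the queries are independent of $(W_{1:K},S)$.

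*Security.* In every block, the noise on any $e$ slots is uniform. It is independent of the messages, the queries and the noise in other blocks. So these answers and queries reveal nothing about $W_{1:K}$.

*Download.* Counting blocks gives

$$d\le\frac{\nu\,(s^K-b^K+es^{K-1})}{\nu as^{K-1}}=\frac\nu a-\frac{b^K}{as^{K-1}}.$$

Substituting $\nu=tF$, $a=t(F-1)$, $b=t(1-\eta)$ and $s=t(F-\eta)$ gives (6). ∎

## Appendix B: Proof of Theorem 5

For $\mathcal J\subseteq[1:K]$ and $\mathcal N\subseteq[1:N]$, define

$$h^\theta_{\mathcal J}(\mathcal N)=\frac1LH\big(A^{[\theta]}_{\mathcal N}\mid W_{\mathcal J},Q^{[\theta]}\big),\qquad h^\theta_{\mathcal J}=h^\theta_{\mathcal J}([1:N]).$$

The answers $A_{\mathcal N}^{[\theta]}$ are a function of $(Q^{[\theta]}_{\mathcal N},W_{1:K},S)$, and $(W_{1:K},S)$ is independent of $Q^{[\theta]}$. So conditioning on $Q^{[\theta]}_{\mathcal N}$ in place of $Q^{[\theta]}$ does not change $h^\theta_{\mathcal J}(\mathcal N)$. We use four facts.

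- **(F1)** For $\mathcal T\in\mathcal P_c$, $h^\theta_{\mathcal J}(\mathcal T)$ does not depend on $\theta$, by user privacy.
- **(F2)** For $\mathcal E\in\mathcal P_e$, $h^\theta_{\mathcal J}(\mathcal E)$ does not depend on $\mathcal J$, by security.
- **(F3)** For $\theta\notin\mathcal J$, $h^\theta_{\mathcal J}=1+h^\theta_{\mathcal J\cup\{\theta\}}$, by correctness.
- **(F4)** For every cover $\mathbf x$, $h^\theta_{\mathcal J}\le\sum_{\mathcal N}x_{\mathcal N}h^\theta_{\mathcal J}(\mathcal N)$.

The last is the fractional form of Shearer's inequality. To check it, put $\delta_n=h^\theta_{\mathcal J}([1:n])-h^\theta_{\mathcal J}([1:n-1])\ge0$. The chain rule gives $h^\theta_{\mathcal J}(\mathcal N)\ge\sum_{n\in\mathcal N}\delta_n$, since conditioning reduces entropy. Multiply by $x_{\mathcal N}$ and sum.

For $1\le j\le K$, let $\phi_j$ be the average of $h^\theta_{\mathcal J}$ over all pairs with $|\mathcal J|=j$ and $\theta\in\mathcal J$. Put $r=\phi_K\ge 0$. The user can decode $W_\theta$, and $W_{\bar\theta}$ is independent of $(W_\theta,Q^{[\theta]})$. Therefore

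$$I(W_{\bar\theta};A^{[\theta]},Q^{[\theta]})=I(W_{\bar\theta};A^{[\theta]}\mid W_\theta,Q^{[\theta]})=L\big(h^\theta_{\{\theta\}}-h^\theta_{[1:K]}\big),$$

so $\ell=\phi_1-r$.

*Proof of (8).* By (F3), $d\ge h^\theta_\emptyset=1+h^\theta_{\{\theta\}}$. Averaging over $\theta$ gives $d\ge1+\phi_1=1+\ell+r$.

Now let $1\le j\le K-1$, $|\mathcal J|=j$, $\theta'\in\mathcal J$ and $\theta\notin\mathcal J$. Applying (F3) and (F4), and then (F1) and (F2), we get

$$\begin{aligned}
1+h^\theta_{\mathcal J\cup\{\theta\}}
&\le\sum_{\mathcal T\in\mathcal P_c}x_{\mathcal T}\,h^{\theta}_{\mathcal J}(\mathcal T)+\sum_{\mathcal E\in\mathcal P_e}x_{\mathcal E}\,h^\theta_{\mathcal J}(\mathcal E)\\
&=\sum_{\mathcal T\in\mathcal P_c}x_{\mathcal T}\,h^{\theta'}_{\mathcal J}(\mathcal T)+\sum_{\mathcal E\in\mathcal P_e}x_{\mathcal E}\,h^\theta_{[1:K]}(\mathcal E)\\
&\le\beta\,h^{\theta'}_{\mathcal J}+\alpha\,h^\theta_{[1:K]}.
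\end{aligned}$$

Averaging over all such triples $(\mathcal J,\theta',\theta)$ yields $1+\phi_{j+1}\le\beta\phi_j+\alpha r$. Equivalently,

$$\phi_j-r\ \ge\ \frac{\big(1-(F-1)r\big)+(\phi_{j+1}-r)}{\beta}.$$

Starting from $\phi_K-r=0$ and iterating down to $j=1$ gives $\ell\ge\sigma(1-(F-1)r)$.

*Proof of (7).* Let $d_{\mathcal N}=\frac1L\sum_{n\notin\mathcal N}H(A_n^{[\theta]})$, which does not depend on $\theta$. For $\mathcal E\in\mathcal P_e$, (F2) gives

$$h^\theta_\emptyset\le h^\theta_\emptyset(\mathcal E)+d_{\mathcal E}=h^\theta_{[1:K]}(\mathcal E)+d_{\mathcal E}\le h^\theta_{[1:K]}+d_{\mathcal E}.$$

Averaging over $\theta$, we obtain

$$d_{\mathcal E}\ge1+\phi_1-r=1+\ell. \tag{15}$$

For $\mathcal T\in\mathcal P_c$ and $k\ne\theta$, correctness and (F1) give

$$\begin{aligned}
L=I(W_k;A^{[k]}\mid Q^{[k]})&\le I(W_k;A^{[k]}_{\mathcal T}\mid Q^{[k]})+Ld_{\mathcal T}\\
&=I(W_k;A^{[\theta]}_{\mathcal T}\mid Q^{[\theta]})+Ld_{\mathcal T}\\
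&\le I(W_k;A^{[\theta]},Q^{[\theta]})+Ld_{\mathcal T}.
\end{aligned}$$

Because the messages are independent, $\sum_{k\ne\theta}I(W_k;A^{[\theta]},Q^{[\theta]})\le I(W_{\bar\theta};A^{[\theta]},Q^{[\theta]})$. Sum over $k\neq\theta$, average over $\theta$, and use $d_{\mathcal T}\ge0$. This gives

$$d_{\mathcal T}\ge\max\Big\{0,\ 1-\frac\ell{K-1}\Big\}. \tag{16}$$

The sets that miss any given server have total weight at most $F-1$. Hence $\sum_{\mathcal N}x_{\mathcal N}d_{\mathcal N}\le(F-1)d$. Substituting (15) and (16) proves (7). ∎
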